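# EXACT CONDITIONS FOR DENSITY ESTIMATION WITH A MINIMAL SPANNING TREE WINDOW

Claude

*Autonomous unpublished manuscript*

**Abstract**—The subject of this paper is the kernel density estimator on $\mathbb R^q$, $q\ge2$, with window $(l_n/n)^{1/q}$, where $l_n$ is the length of the minimal spanning tree of $n$ independent observations. The kernel may be any Borel function of the Parzen–Cacoullos class. If $tP(|X|>t)\to0$, the estimator converges in means of all orders at every continuity point of the density. Otherwise it is inconsistent at every point of positive density. For almost sure convergence the dividing condition is $E|X|<\infty$. Necessary and sufficient conditions are also found for Steele's limit law for $l_n$ to hold on unbounded sets with a finite limit, both in probability and almost surely. Where this law holds, the leading terms of the bias and mean square error are obtained for centred kernels of compact support, at points near which the density is positive and twice continuously differentiable.

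Probability density estimation · Kernel method · Window selection · Minimal spanning tree · Unbounded set · Asymptotic unbiasedness · Consistency

## 1. INTRODUCTION

We consider the estimation of a multivariate density by a kernel whose window is read from the minimal spanning tree (MST) of the data. The aim is to decide exactly for which densities this procedure works.

The kernel method with a non-random window was analysed by Parzen [1] and Cacoullos [2]. Devroye and Penrod [3] gave conditions on a data-dependent window that ensure pointwise consistency almost everywhere. Einmahl and Mason [4] obtained bounds that are uniform in the window. These results need some regularity of the kernel, and the behaviour of the window has to be checked separately for each rule.

The MST window is due to Chaudhuri, Chaudhuri and Murthy [5]. For the box kernel, their main theorem states that the bias and variance vanish asymptotically at continuity points. It requires a compact, path connected support and a bounded density that is continuous and positive in the interior. It also requires four assumptions on the joint law of the window and the data. They asked whether compactness can be replaced by $|x|f(x)\to0$. Sreevani and Murthy [6] later reported asymptotic unbiasedness at continuity points, together with an analysis for general kernels. We know of no earlier necessary condition, or exact rate, for this estimator.

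The size of the window is governed by the law of Beardwood, Halton and Hammersley [7] for tours, which Steele [8] proved for the MST on bounded sets. Extensions to unbounded sets are due to Yao [9], Rhee [10] and Yukich [11]. Rhee disproved a criterion conjectured in [7] and gave a condition that is sufficient but not necessary. Penrose and Yukich [12] treated the MST when a moment of order greater than $q/(q-1)$ is finite. For nearest neighbour distances, they asked for necessary and sufficient conditions at this critical order.

Four results are proved here, all for $q\ge2$.

1. For a density with a continuity point at which it is positive, consistency at all continuity points is equivalent to $tP(|X|>t)\to0$. This condition gives convergence of all moments. The support restrictions and the four assumptions of [5] are removed, and the kernel need not be continuous anywhere. The question of [5] has a negative answer.
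2. For the same densities, almost sure consistency is equivalent to $E|X|<\infty$.
3. Steele's law, with its usual constant finite, holds in probability exactly under condition (U) below. It holds almost surely exactly when (U) holds and $E|X|^{q/(q-1)}<\infty$.
4. Under (U), and the smoothness and kernel conditions of Section 3.3, the bias and mean square error are found to first order. For $q\ge3$, with finite Steele constant and non-zero bias coefficient, (U) is also necessary for the error formula.

The dependence between the window and the data is handled by a change of variables. It works because moving one observation changes the MST length by at most a fixed multiple of the displacement.

Section 2 describes the estimator and the conditions. The theorems are proved in Section 3 and applied to specific densities in Section 4. The lemmas are proved in the Appendix.

## 2. THE ESTIMATOR AND THE TAIL CONDITIONS

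Let $X,X_1,X_2,\dots$ be independent vectors in $\mathbb R^q$, $q\ge2$, with density $f$ and law $\mu$. Put
$$a=1-1/q,\qquad D=3^q .$$
We write $B(x,r)$ for a closed ball, $v_q$ for the volume of $B(0,1)$, and $\|\cdot\|$ for the supremum norm. The dyadic shells are $A_0=B(0,1)$ and $A_k=\{2^{k-1}<|y|\le2^k\}$, $k\ge1$. The letter $C$ denotes constants independent of $n$.

A Borel function $W$ is called *admissible* if it is bounded and integrable and $|u|^qW(u)\to0$ as $|u|\to\infty$. A *kernel* is an admissible $K$ with $\int K=1$. This is the class of [1, 2]. It contains the box kernel $2^{-q}\mathbf 1_{[-1,1]^q}$.

Let $L(S)$ be the Euclidean length of the MST of a finite list $S$ of points, and let $l_n=L(X_1,\dots,X_n)$. The window and the estimator of [5] are
$$h_n=\Big(\frac{l_n}{n}\Big)^{1/q},\qquad f_n(x)=\frac1{nh_n^q}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).\tag{1}$$
Note that $nh_n^q=l_n$.

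The first tail condition is
$$\lim_{t\to\infty}tP(|X|>t)=0.\tag{T}$$
For the second, let $0<m<1$ and define
$$\rho_m(y)=\min\{r:\mu(B(y,r))\ge m\},\qquad \phi_R(m)=\int_{|y|>R}\rho_m(y)f(y)\,dy .$$
The radius $\rho_m$ is familiar from the distance to a measure [13]. The condition is
$$\lim_{R\to\infty}\ \limsup_{m\downarrow0}\ m^{-1/q}\phi_R(m)=0.\tag{U}$$

We use the following published result.

*Steele's theorem* [8]. There is $\beta_q\in(0,\infty)$ such that $l_n/n^a\to\beta_q\int f^a$ almost surely whenever $f$ has compact support.

For a general density, put $\gamma=\beta_q\int f^a\in(0,\infty]$ and $\gamma_R=\beta_q\int_{B(0,R)}f^a$. Let $l_n(R)$ be the MST length of those of the first $n$ observations that lie in $B(0,R)$. Steele's theorem, applied to these observations, gives $l_n(R)/n^a\to\gamma_R$ almost surely.

## 3. THEORETICAL STUDY

Each part of this section begins with the lemmas that it needs. The theorems are then stated and proved.

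### 3.1. *Unbiasedness and consistency*

The first lemma collects standard facts about the MST; see [8, 11].

**Lemma 1.**

(i) If $S\subseteq S'$, then $\operatorname{diam}S\le L(S)\le2L(S')$.

(ii) If $S$ consists of $N$ points of $B(0,r)$, then $L(S)\le8rN^a$.

(iii) Moving one point through a distance $t$ changes $L$ by at most $Dt$.

**Lemma 2.** There is $c=c(f)>0$ such that, with $\lambda_n=cn^a$, we have $P(l_n<\lambda_n)\le e^{-n/32}$ for $n\ge16$.

**Lemma 3.**

(i) If $t_0$ is a median of $|X|$, then for $s>0$
$$P(l_n>s)\ge\tfrac12\big\{1-\exp[-(n-1)P(|X|>s+t_0)]\big\}.\tag{2}$$

(ii) If (T) holds, then $h_n\to0$ in probability. Otherwise $\limsup P(h_n>M)>0$ for every $M$.

(iii) If $E|X|<\infty$, then $h_n\to0$ almost surely. Otherwise $\limsup h_n=\infty$ almost surely.

The next lemma does the work of the assumptions made in [5].

**Lemma 4.** Let $\delta,\lambda>0$ and $\theta=kD\delta/\lambda\le1/2$. Let $\Lambda\ge\lambda$ be a function of $y=(y_1,\dots,y_k)\in(\mathbb R^q)^k$ that is $D$-Lipschitz in each $y_i$. Put
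$$H=(\Lambda/n)^{1/q},\qquad\Phi(y)=y/H(y),\qquad\mathcal B=\{\max_i|y_i|\le\delta\}.$$
Then, for every Borel $G\ge0$,
$$\frac1{1+\theta}\int_{\Phi(\mathcal B)}G\ \le\ \int_{\mathcal B}G(\Phi(y))H(y)^{-kq}\,dy\ \le\ \frac1{1-\theta}\int_{\Phi(\mathcal B)}G .$$
If $H\le\varepsilon$, then $\Phi(\mathcal B)\supseteq\{\max_i|u_i|\le\delta/\varepsilon\}$.

Let $\bar l_n=\max(l_n,\lambda_n)$ and $\bar h_n=(\bar l_n/n)^{1/q}$.

**Lemma 5.** Let $W\ge0$ be admissible and let $f\le F$ on $B(x,\delta)$. Put
$$S_n=\frac1{\bar l_n}\sum_{i=1}^nW\Big(\frac{x-X_i}{\bar h_n}\Big)\mathbf 1\{|X_i-x|\le\delta\}.$$
For every integer $p$ with $1\le p\le\lambda_n/(2D\delta)$,
$$ES_n^p\le2\Big(F\int W+\frac{p\|W\|}{\lambda_n}\Big)^p .$$
Moreover, $\limsup S_n\le F\int W$ almost surely.

**Lemma 6.** Let $x$ be a continuity point of an arbitrary density $f$.

(i) With probability one, $f_n(x)\to f(x)$ along every subsequence on which $h_n\to0$.

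(ii) For every positive integer $p$, we have $\limsup E|f_n(x)|^p<\infty$ and
$$E[|f_n(x)|^p;\,l_n<\lambda_n]=O(n^pe^{-n/64}).$$

**Theorem 1** (unbiasedness and consistency). Let $f$ be any density on $\mathbb R^q$, $q\ge2$, and let $K$ be any kernel.

(a) If (T) holds, then at every continuity point $x$ of $f$,
$$E|f_n(x)-f(x)|^p\to0\qquad\text{for all }p>0 .$$
In particular, $Ef_n(x)\to f(x)$ and $\operatorname{Var}f_n(x)\to0$.

(b) If (T) fails, there is no point with $f(x)>0$ at which $f_n(x)\to f(x)$ in probability.

(c) If $K\ge0$ and $Ef_n(x)\to f(x)$ for almost every $x$, then (T) holds.

Thus, for a non-negative kernel and an almost everywhere continuous density, asymptotic unbiasedness at all continuity points is itself equivalent to (T).

*Proof.* (a) By Lemma 3, every subsequence has a further subsequence on which $h_n\to0$ almost surely. Lemma 6(i) then gives $f_n(x)\to f(x)$ in probability. Lemma 6(ii), with an exponent greater than $p$, supplies uniform integrability.

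(b) From (1),
$$|f_n(x)|\le\|K\|h_n^{-q}.\tag{3}$$
Hence $|f_n(x)|\le f(x)/2$ whenever $h_n$ exceeds a suitable constant. By Lemma 3(ii), the probability of this event does not tend to zero.

(c) The function $Ef_n$ is a probability density, so $Ef_n\to f$ in $L^1$ by Scheffé's lemma. Taking characteristic functions,
$$E[\hat K(h_n\xi)\hat\mu_n(\xi)]\to\hat f(\xi),\qquad \hat\mu_n(\xi)=n^{-1}\sum_j e^{i\xi\cdot X_j}.$$
Fix $\xi\ne0$ with $\hat f(\xi)\ne0$. Since $E|\hat\mu_n(\xi)-\hat f(\xi)|\to0$ and $|\hat K|\le1$, we get $E\hat K(h_n\xi)\to1$. By the Riemann–Lebesgue lemma there is $M$ with $|\hat K(h\xi)|\le1/2$ for $h>M$. Therefore $P(h_n>M)\to0$, and (T) follows from Lemma 3(ii). □

**Theorem 2** (strong consistency). Let $f$ and $K$ be as in Theorem 1. If $E|X|<\infty$, then $f_n(x)\to f(x)$ almost surely at each continuity point. If $E|X|=\infty$, then $\liminf\|f_n\|=0$ almost surely, so strong consistency fails wherever $f(x)>0$.

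*Proof.* Combine Lemma 3(iii) with Lemma 6(i) in the first case and with (3) in the second. □

### 3.2. *The exact size of the window*

Let $I_n(R)$ be the total length of the edges of the MST of $X_1,\dots,X_n$ that have both ends in $B(0,R)$.

**Lemma 7.** With probability one, for every integer $R\ge1$, we have $\liminf I_n(R)/n^a\ge\gamma_R$ along every subsequence on which $l_n/n^a$ is bounded. Consequently $\liminf l_n/n^a\ge\gamma$ almost surely, for every density.

**Lemma 8.** Suppose that $l_n/n^a\to\gamma<\infty$ in probability and that $E|X|^{1/a}<\infty$. Let $\mathcal N=\{n_1<n_2<\cdots\}$ satisfy $\liminf n_{j+1}/n_j>1$. Then, for every $\varepsilon>0$,
$$\sum_{n\in\mathcal N}P(|l_n/n^a-\gamma|>\varepsilon)<\infty .$$

**Theorem 3** (Steele's law on unbounded sets). Let $f$ be any density on $\mathbb R^q$, $q\ge2$.

(a) Condition (U) holds if and only if $\gamma<\infty$ and $l_n/n^a\to\gamma$ in probability. In that case, for all large $n$,
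$$P(l_n>tn^a)\le Ct^{-1/a}\qquad\text{for all }t>0,\tag{4}$$
and the convergence holds in $L^s$ for every $0<s<1/a$.

(b) We have $\gamma<\infty$ and $l_n/n^a\to\gamma$ almost surely if and only if (U) holds and $E|X|^{q/(q-1)}<\infty$.

*Proof. Step 1: (U) implies convergence.* Given $\varepsilon>0$, choose an integer $R$ and $m_0\in(0,1)$ such that $\phi_R(m)\le\varepsilon m^{1/q}$ for $m\le m_0$. If $P(|X|>t)<m_0$, then $\rho_{m_0}(y)\ge|y|-t$. Since $\phi_R(m_0)$ is finite, it follows that $E|X|<\infty$.

We use sequential connection, as in [14]. Let $e_k=\min_{j<k}|X_k-X_j|$. Join the observations in $B(0,R)$ by their own MST. Join every other $X_k$, $k\ge2$, to its nearest predecessor. If $X_1$ lies outside the ball, join it to an observation inside, provided there is one. The resulting graph is connected, so
$$l_n\le l_n(R)+|X_1|+R+\sum_{k=2}^ne_k\mathbf 1\{|X_k|>R\}.\tag{5}$$

Let $\xi_k$ be the minimum of $k-1$ independent uniform variables on $(0,1)$. Given $X_k=y$, the variable $e_k$ has the law of $\rho_{\xi_k}(y)$, because both exceed $r$ with probability $[1-\mu(B(y,r))]^{k-1}$. Hence
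$$E[e_k;|X_k|>R]=E\phi_R(\xi_k).$$
The case $k=2$ shows that $\int_0^1\phi_R\le2E|X|$. Now $E\xi_k=1/k$, and $\xi_k$ has density $(k-1)(1-m)^{k-2}$. Jensen's inequality therefore gives
$$E\phi_R(\xi_k)\le\varepsilon k^{-1/q}+2(k-1)(1-m_0)^{k-2}E|X| .$$
By Lemma 1(ii) and bounded convergence, $El_n(R)/n^a\to\gamma_R$. Thus (5) yields
$$\limsup El_n/n^a\le\gamma_R+2\varepsilon .$$
Lemma 7 and Fatou's lemma show that $\gamma<\infty$. Since $\varepsilon$ is arbitrary, $\limsup El_n/n^a\le\gamma$. Lemma 7 also gives $E(\gamma-l_n/n^a)_+\to0$. Hence $l_n/n^a\to\gamma$ in $L^1$.

*Step 2: convergence in probability implies (4).* For large $n$ and all $k\ge1$, we have $P(l_{kn}>(\gamma+1)(kn)^a)\le1/2$. Divide the $kn$ observations into $k$ blocks of size $n$. By Lemma 1(i), the MST length of each block is at most $2l_{kn}$. The blocks are independent, so
$$\big[1-P\big(l_n>2(\gamma+1)(kn)^a\big)\big]^k\ge1/2 .$$
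The probability inside the bracket is therefore at most $(\log2)/k$. This proves (4), and convergence in $L^s$ follows by uniform integrability.

*Step 3: convergence in probability implies (U).* By Step 2, $El_n/n^a\to\gamma$. Apply Lemma 7 and Fatou's lemma along subsequences on which $l_n/n^a$ converges almost surely. This gives $\liminf EI_n(R)/n^a\ge\gamma_R$.

Let $d_i$ be the distance from $X_i$ to the nearest of the other $n-1$ observations. Each vertex meets an edge of length at least $d_i$, and each edge has two ends. Hence
$$l_n-I_n(R)\ge\tfrac12\sum_id_i\mathbf 1\{|X_i|>R\}.$$
Given $X_i$, we have $d_i\ge\rho_{1/n}(X_i)$ with probability $(1-1/n)^{n-1}\ge1/e$. Taking expectations,
$$\limsup_n\,n^{1/q}\phi_R(1/n)\le2e(\gamma-\gamma_R).$$
The right side tends to zero as $R\to\infty$. Since $\phi_R(m)$ is monotone in $m$, (U) follows.

*Step 4: part (b).* Suppose that $l_n/n^a\to\gamma<\infty$ almost surely. Then (U) holds by (a). Also $|X_n|\le l_n+|X_1|=O(n^a)$ almost surely, so $E|X|^{1/a}<\infty$ by the Borel–Cantelli lemma.

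Conversely, assume both conditions. Fix $\eta>0$ and let $s_j=\lceil(1+\eta)^j\rceil$. For $s_j\le n\le s_{j+1}$,
$$l_n\le l_{s_j}+L(X_{s_j},\dots,X_n)\le l_{s_j}+2L(X_{s_j},\dots,X_{s_{j+1}}).$$
For large $j$, Lemma 8 applies both to $s_j$ and to the block sizes $s_{j+1}-s_j+1\sim\eta s_j$. The Borel–Cantelli lemma gives $\limsup l_n/n^a\le\gamma(1+2\eta^a)$ almost surely. Let $\eta\downarrow0$ and use Lemma 7. □

### 3.3. *Exact bias and mean square error*

In this part, $K$ is a kernel of compact support with $\int uK(u)\,du=0$. The density is twice continuously differentiable near $x$, and $f(x)>0$. Define
$$\sigma^2=f(x)\int K^2,\qquad b=\tfrac12\int u'\nabla^2f(x)u\,K(u)\,du,\qquad g(h)=\int K(u)f(x-hu)\,du .$$
Taylor's formula gives $g(h)=f(x)+(b+o(1))h^2$ as $h\to0$. For the box kernel, $\sigma^2=2^{-q}f(x)$ and $b=\Delta f(x)/6$.

Take any sequence $\varepsilon_n\to0$ with $\varepsilon_n\ge1/\log n$. Let $\tilde l_n=\min(\bar l_n,n\varepsilon_n^q)$. Let $\tilde h_n$ and $\tilde f_n$ be given by (1) with $\tilde l_n$ in place of $l_n$, and put
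$$V_n=\tilde f_n(x)-g(\tilde h_n).$$

**Lemma 9.** If $E|X|<\infty$, then $EV_n=o(n^{-a})$ and $EV_n^2=\sigma^2E\tilde l_n^{-1}+o(n^{-a})$.

**Theorem 4** (exact rates). Let $K$, $f$ and $x$ be as above.

(a) If (U) holds, then $n^{2/q^2}[Ef_n(x)-f(x)]\to b\gamma^{2/q}$, and
$$n^{1/2}E[f_n(x)-f(x)]^2\to\sigma^2/\gamma\qquad(q=2),\tag{6}$$
$$n^{4/q^2}E[f_n(x)-f(x)]^2\to b^2\gamma^{4/q}\qquad(q\ge3).\tag{7}$$

(b) If $q\ge3$, $b\ne0$ and $\gamma<\infty$, then (7) holds only if (U) holds.

*Proof.* (a) Take $\varepsilon_n=1/\log n$. Step 1 above showed that $E|X|<\infty$, so Lemma 9 applies.

The estimators $f_n$ and $\tilde f_n$ differ only if $l_n<\lambda_n$ or $h_n>\varepsilon_n$. The first event makes an exponentially small contribution, by Lemmas 2 and 6(ii) and the bound $\|\tilde f_n\|\le n\|K\|/\lambda_n$. On the second event both estimators are bounded by $\|K\|\varepsilon_n^{-q}$. Using (4), for $j=1,2$,
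$$E|f_n(x)-\tilde f_n(x)|^j=O\big(n^{-1/(q-1)}(\log n)^C\big).$$
This is negligible in all three assertions, since $1/(q-1)$ exceeds $1/2$ for $q=2$ and exceeds $4/q^2$ for $q\ge3$. We may therefore work with
$$\tilde f_n(x)-f(x)=V_n+(b+o(1))\,n^{-2/q^2}(\tilde l_n/n^a)^{2/q},\tag{8}$$
where the $o(1)$ is uniform.

We have $\tilde l_n=l_n$ with probability tending to one, and $\lambda_n\le\tilde l_n\le l_n+\lambda_n$. By Theorem 3, $\tilde l_n/n^a\to\gamma$ in $L^s$ for $s<1/a$. By bounded convergence, $n^aE\tilde l_n^{-1}\to1/\gamma$. The bias formula now follows from (8) and Lemma 9, since $a\ge2/q^2$.

If $q=2$, then $E\tilde h_n^4\le\varepsilon_n^2E\tilde l_n/n=o(n^{-1/2})$. The term $V_n$ dominates (8) in $L^2$, which gives (6).

If $q\ge3$, then $a>4/q^2$ and $4/q<1/a$. The second term of (8) dominates and yields (7).

(b) Put $M=2\|K\|/f(x)$. By (3), (7) and Markov's inequality, $P(l_n>Mn)=O(n^{-4/q^2})$. Inequality (2) then gives
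$$P(|X|>Mn+t_0)=O(n^{-1-4/q^2}),$$
so $E|X|<\infty$. By Lemma 3 we can choose $\varepsilon_n$ so that $P(h_n>\varepsilon_n)\to0$. Lemma 9 and (8) show that
$$n^{2/q^2}[f_n(x)-f(x)]=(b+o_P(1))(l_n/n^a)^{2/q}+o_P(1).\tag{9}$$

Let $Q_n$ be the square of the left side, and let $Q=b^2\gamma^{4/q}$. By (9) and Lemma 7, $E(Q-Q_n)_+\to0$. By (7), $EQ_n\to Q$. Hence $Q_n\to Q$ in $L^1$. Since $b\ne0$, (9) forces $l_n/n^a\to\gamma$ in probability. Theorem 3(a) gives (U). □

## 4. SOME APPLICATIONS

### 4.1. *Gaussian and Student densities*

We first show that (U) follows from the shell condition
$$\sum_k2^k\mu(A_k)^a<\infty,\tag{10}$$
which is of the kind used in [10–12].

Let $A\subseteq B(0,r)$ and $\mu(B(0,r))\ge m$. Then $\rho_m\le2r$ on $A$. For $t\le2r$, cover $B(0,r)$ by at most $C(r/t)^q$ sets of diameter at most $t$. Any of these that contains a point with $\rho_m>t$ has mass less than $m$. Thus
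$$\int_A\rho_mf\le\int_0^\infty\min\{\mu(A),C(r/t)^qm\}\,dt\le C'rm^{1/q}\mu(A)^a .$$
Summing over the outer shells proves (U). In particular, a finite moment of order greater than $q/(q-1)$ is enough.

Gaussian densities are therefore covered. For the standard Gaussian density in the plane and the box kernel, (6) becomes
$$E[f_n(x)-f(x)]^2\sim\frac{f(x)}{8\beta_2\sqrt{2\pi n}} .$$

Next let $f(y)\propto(1+|y|^2)^{-(q+\nu)/2}$, $\nu>0$, so that $P(|X|>t)\sim Ct^{-\nu}$. The estimator is consistent exactly when $\nu>1$. Condition (U) holds exactly when $\nu>q/(q-1)$, because $\gamma=\infty$ otherwise.

The Cauchy density, $\nu=1$, is smooth, bounded and unimodal, and it satisfies $|y|^qf(y)\to0$. Nevertheless the estimator is inconsistent at every point. For $K\ge0$, it also fails to be asymptotically unbiased on a set of positive measure. This answers the question of [5] in the negative.

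### 4.2. *Borderline densities*

Let
$$f(y)\propto\frac{(1+|y|^2)^{-(q+1)/2}}{\log(2+|y|^2)} .$$
Then $P(|X|>t)\sim C/(t\log t)$, so (T) holds but $E|X|=\infty$. At every point, the estimator converges in means of all orders but does not converge almost surely.

The next family, similar to one in [12], separates the conditions for Steele's law. Let $(w_k)$ be positive and non-increasing. For $k\ge1$, spread mass $p_k\propto(2^{-k}w_k)^{1/a}$ uniformly over the ball $B_k$ of radius $1/2$ centred at $(2^k,0,\dots,0)$. Then $\gamma<\infty$. We claim that (U) holds exactly when $w_k\to0$.

A ball with $p_k\ge m$ contributes at most $Cm^{1/q}p_k^a$ to $\int\rho_mf$. For $m\le p_1$, let $k(m)$ be the first index with $p_k<m$. The remaining balls contribute at most
$$\sum_{k\ge k(m)}2^{k+1}p_k\le Cw_{k(m)}m^{1/q}.$$
So $w_k\to0$ implies (U). Conversely, for large $k$ take $m=2\sum_{j\ge k}p_j\le Cp_k$. Then $\rho_m\ge2^{k-2}$ on $B_k$, so $\phi_R(m)\ge c'w_km^{1/q}$ with $c'>0$. This proves the claim.

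By Theorem 3, Steele's law holds in probability exactly when $w_k\to0$. It holds almost surely exactly when $\sum w_k^{q/(q-1)}<\infty$. Condition (10), in contrast, requires $\sum w_k<\infty$.

## 5. DISCUSSIONS

The tree has to reach the most distant observation, and this is what makes the procedure fail for heavy tails. Theorem 1 shows that there is no other obstruction to consistency at continuity points.

Theorem 4 also shows what the rule costs. When $b\ne0$, the best non-random window gives a mean square error of order $n^{-4/(q+4)}$. Under (U), the MST window does not attain this order in any dimension. It smooths too little for $q=2$ and too much for $q\ge3$.

Some questions are not settled here. The necessity of (T) for unbiasedness alone is proved only for non-negative kernels. No converse is claimed for (6). The case $q=1$ and uniform convergence in $x$ are not treated.

## 6. SUMMARY

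For $q\ge2$ and kernels of the Parzen–Cacoullos class, the MST estimator converges in all means at continuity points when $tP(|X|>t)\to0$. It converges almost surely there when $E|X|<\infty$. Neither condition can be weakened at any point of positive density. Condition (U) characterizes Steele's law in probability, and together with one moment it characterizes the almost sure law. For the densities and kernels of Section 3.3, it also yields the leading terms of the bias and mean square error.

## REFERENCES

1. E. Parzen, On estimation of a probability density function and mode, *Ann. Math. Statist.* **33**, 1065–1076 (1962).
2. T. Cacoullos, Estimation of a multivariate density, *Ann. Inst. Statist. Math.* **18**, 179–189 (1966).
3. L. Devroye and C. S. Penrod, The consistency of automatic kernel density estimates, *Ann. Statist.* **12**, 1231–1249 (1984).
4. U. Einmahl and D. M. Mason, Uniform in bandwidth consistency of kernel-type function estimators, *Ann. Statist.* **33**, 1380–1403 (2005).
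5. D. Chaudhuri, B. B. Chaudhuri and C. A. Murthy, A data driven procedure for density estimation with some applications, *Pattern Recognition* **29**, 1719–1736 (1996).
6. Sreevani and C. A. Murthy, On bandwidth selection using minimal spanning tree for kernel density estimation, *Comput. Statist. Data Anal.* **102**, 67–84 (2016).
7. J. Beardwood, J. H. Halton and J. M. Hammersley, The shortest path through many points, *Proc. Cambridge Philos. Soc.* **55**, 299–327 (1959).
8. J. M. Steele, Growth rates of Euclidean minimal spanning trees with power weighted edges, *Ann. Probab.* **16**, 1767–1787 (1988).
9. A. Yao, Probabilistic behavior of shortest paths over unbounded regions, Technical Report TR-313-91, Princeton University (1991).
10. W. T. Rhee, On the stochastic Euclidean travelling salesperson problem for distributions with unbounded support, *Math. Oper. Res.* **18**, 292–299 (1993).
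11. J. E. Yukich, *Probability Theory of Classical Euclidean Optimization Problems*. Lecture Notes in Mathematics 1675, Springer, Berlin (1998).
12. M. D. Penrose and J. E. Yukich, Laws of large numbers and nearest neighbor distances, arXiv:0911.0331 (2009).
13. F. Chazal, D. Cohen-Steiner and Q. Mérigot, Geometric inference for probability measures, *Found. Comput. Math.* **11**, 733–751 (2011).
14. J. M. Steele, Cost of sequential connection for points in space, *Oper. Res. Lett.* **8**, 137–142 (1989).
15. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, Oxford (2013).

## APPENDIX

### *Proof of Lemma 1*

(i) The lower bound is the triangle inequality. For the upper bound, walk around the MST of $S'$, using each edge twice, and skip the points outside $S$.

(ii) By comparison of volumes, among any $j\ge2$ points of $B(0,r)$ there are two within distance $4rj^{-1/q}$. Delete one of them and use induction. This gives
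$$L(S)\le4r\sum_{j\le N}j^{-1/q}\le8rN^a .$$

(iii) Suppose first that the points are distinct. Two MST edges at a vertex make an angle of at least $60^\circ$, since otherwise the longer could be replaced by the third side of the triangle. Their unit directions are thus at distance at least $1$ from each other, and a volume comparison bounds each degree by $3^q$. Keeping the same tree after the move shows that $L$ increases by at most $Dt$. Continuity of $L$ extends this to coincident points. Reversing the move completes the proof.

### *Proof of Lemma 2*

Choose $M$ with $\mu(f\le M)\ge1/2$, and let $r=(4Mv_qn)^{-1/q}$. Call $i$ good if $f(X_i)\le M$ and $|X_i-X_j|>r$ for all $j<i$. Given the earlier observations, $i$ is good with probability at least $1/2-nMv_qr^q=1/4$.

The number of good indices therefore dominates a binomial $(n,1/4)$ variable. By Hoeffding's inequality it is at least $n/8$, except with probability $e^{-n/32}$. The good points are $r$-separated. By Lemma 1(i), $l_n\ge(n/8-1)r/2\ge nr/32$ for $n\ge16$. The last quantity has the form $cn^a$.

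### *Proof of Lemma 3*

(i) If $|X_1|\le t_0$ and $|X_i|>s+t_0$ for some $2\le i\le n$, then $l_n>s$. Independence gives (2).

(ii) We use the dyadic decomposition of [10, 11]. By Lemma 1(ii), any $N\ge0$ points of $B(0,r)$ can be connected to the origin by a tree of length at most $9rN^a$.

Assume (T), and choose $k_0$ such that $tP(|X|>t)\le\varepsilon$ for $t\ge2^{k_0}$. Let $k_n=\lceil\log_2n\rceil$, and let $N_k$ count the observations in $A_k$. Outside an event of probability at most $nP(|X|>n)\to0$, Lemma 1(i) gives
$$l_n\le18\cdot2^{k_0}n^a+18\sum_{k_0<k\le k_n}2^kN_k^a .$$
By Jensen's inequality, the sum has expectation at most $(2n\varepsilon)^a\sum_{k\le k_n}2^{k/q}\le C\varepsilon^an$, where $C$ depends only on $q$. Hence $l_n/n\to0$ in probability.

If (T) fails, there are $\eta>0$ and $t_j\to\infty$ with $P(|X|>t_j)\ge\eta/t_j$. Apply (2) with $n=\lfloor t_j/(2M^q)\rfloor$ and $s=M^qn$. It gives
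$$\limsup P(h_n>M)\ge\tfrac12\big(1-e^{-\eta/(2M^q)}\big)>0 .$$

(iii) Joining the points outside $B(0,R)$ directly to the origin gives
$$l_n\le18Rn^a+2\sum_i|X_i|\mathbf 1\{|X_i|>R\}.$$
If $E|X|<\infty$, apply the strong law and let $R\to\infty$. If $E|X|=\infty$, the Borel–Cantelli lemma gives $\limsup|X_n|/n=\infty$ almost surely, and $l_n\ge|X_n|-|X_1|$.

### *Proof of Lemma 4*

The map $\Phi$ preserves rays from the origin. Fix a unit vector $\omega\in\mathbb R^{kq}$, and let $t\omega$, $0\le t\le t_\omega$, be the part of its ray in $\mathcal B$. The function $s(t)=t/H(t\omega)$ is Lipschitz. Almost everywhere,
$$s'(t)=\frac{J(t)}{H(t\omega)},\qquad J(t)=1-\frac{t}{q\Lambda(t\omega)}\frac{d}{dt}\Lambda(t\omega).$$
Since $|t\,d\Lambda/dt|\le D\sum_i|t\omega_i|\le kD\delta$, we have $|J-1|\le\theta$. So $s$ is strictly increasing, and
$$\int_0^{t_\omega}G(s(t)\omega)\,H(t\omega)^{-kq}J(t)\,t^{kq-1}dt=\int_0^{s(t_\omega)}G(s\omega)\,s^{kq-1}ds .$$
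Bound $J$ between $1-\theta$ and $1+\theta$, and integrate over $\omega$. The last assertion follows from $s(t_\omega)\ge t_\omega/\varepsilon$.

### *Proof of Lemma 5*

Expand $S_n^p$, and group the index tuples by their pattern of equalities. There are at most $\binom pk p^{p-k}$ patterns with $k$ distinct indices. To see this, choose the positions of first occurrence and then assign each remaining position to one of them. Each pattern arises from at most $n^k$ tuples.

Bound each repeated factor by $\|W\|/\lambda_n$. By symmetry, a pattern with $k\le n$ contributes at most
$$\Big(\frac{\|W\|}{\lambda_n}\Big)^{p-k}E\prod_{i=1}^k\bar h_n^{-q}\,W\Big(\frac{x-X_i}{\bar h_n}\Big)\mathbf 1\{|X_i-x|\le\delta\}.$$
Condition on $X_{k+1},\dots,X_n$, and put $y_i=x-X_i$. By Lemma 1(iii), Lemma 4 applies with $\Lambda=\bar l_n$ and $G(u)=\prod W(u_i)$. It bounds the expectation by $2(F\int W)^k$. Summing over $k$ by the binomial theorem gives the moment bound.

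Given $\varepsilon>0$, choose $\kappa>0$ with $\kappa\|W\|\le\varepsilon$ and $2D\delta\kappa\le1$. Take $p=\lfloor\kappa\lambda_n\rfloor$. Markov's inequality gives
$$P\Big(S_n>F\int W+2\varepsilon\Big)\le2\Big(\frac{F\int W+\varepsilon}{F\int W+2\varepsilon}\Big)^{\lfloor\kappa\lambda_n\rfloor}.$$
This is summable in $n$, and the almost sure bound follows.

### *Proof of Lemma 6*

(i) Write $f_n[W]$ for the value of (1) at $x$ when $K$ is replaced by an admissible $W\ge0$. All limits below are taken along a subsequence on which $h_n\to0$. Only countably many null sets are discarded, and none of them depends on the subsequence. By Lemma 2, $l_n=\bar l_n$ eventually, almost surely.

The observations outside $B(x,\delta)$ contribute at most
$$\delta^{-q}\sup_{|u|\ge\delta/h_n}|u|^qW(u)\tag{11}$$
to $f_n[W]$. This quantity is bounded, and it tends to zero with $h_n$. Lemma 5, with $F\downarrow f(x)$, therefore gives
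$$\limsup f_n[W]\le f(x)\int W.\tag{12}$$

For the lower bound we may suppose that $f(x)>0$. First take $\chi=\mathbf 1_{B(0,R)}$, with $R$ an integer. Fix $\varepsilon\in(0,1)$, and choose $\delta$ such that $f\ge(1-\varepsilon)f(x)$ on $B(x,\delta)$. Consider the radii $r_j=(1+\varepsilon)^{-j}$ lying between $R(\lambda_n/n)^{1/q}/(1+\varepsilon)$ and $\delta$.

There are $O(\log n)$ such radii. The number of observations in each $B(x,r_j)$ is binomial, with mean at least a positive multiple of $n^a$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely all these counts eventually exceed $1-\varepsilon$ times their means. Choosing $r_j\le Rh_n<(1+\varepsilon)r_j$ gives
$$f_n[\chi]\ge(1-\varepsilon)^2(1+\varepsilon)^{-q}f(x)v_qR^q .$$
Hence $\liminf f_n[\chi]\ge f(x)\int\chi$.

For general $W\ge0$, use
$$W\ge\|W\|\chi-(\|W\|-W)\chi .$$
Apply the lower bound to the first term and (12) to the second. This gives $\liminf f_n[W]\ge f(x)\int W\chi$. Let $R\to\infty$. Finally, take for $W$ the positive and negative parts of $K$.

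(ii) Choose $F$ and $\delta$ such that $f\le F$ on $B(x,2\delta)$ and $Fv_q\delta^q\le1/2$. On $\{l_n\ge\lambda_n\}$, (11) gives $|f_n(x)|\le S_n+C$ with $W=|K|$. Lemma 5 bounds the moments of this quantity.

Let $\Gamma$ be the event that some observation lies in $B(x,\delta)$. By (11), we always have
$$|f_n(x)|\le C+n\|K\|l_n^{-1}\mathbf 1_\Gamma .$$
If $\Gamma$ occurs and $l_n\le t\le\delta$, then all observations lie within $t$ of one observation in $B(x,\delta)$. Thus
$$P(\Gamma,\,l_n\le t)\le n(Fv_qt^q)^{n-1}\le(t/\delta)^{n-1}.$$
Integration gives $E[l_n^{-2p};\Gamma]\le2\delta^{-2p}$ for $n>4p$. The Cauchy–Schwarz inequality and Lemma 2 now give the stated bound on $\{l_n<\lambda_n\}$.

### *Proof of Lemma 7*

The argument is a form of the boundary method of [11]. Delete from the MST all vertices outside $B(0,R)$. The remaining forest has length $I_n(R)$. If it has more than one component, choose in each component a vertex that was joined to a deleted vertex.

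Fix $\eta\in(0,R)$. At most $l_n/\eta$ of the chosen vertices lie in $B(0,R-\eta)$, because each of these has its own deleted edge of length greater than $\eta$. Let $N$ count the observations in the layer $\{R-\eta<|y|\le R\}$. Connecting the chosen vertices by Lemma 1(ii) gives
$$l_n(R)\le I_n(R)+8R(l_n/\eta+N)^a .$$
This inequality is also true when the forest has at most one component.

Along a subsequence with $l_n=O(n^a)$, the strong law now yields
$$\liminf I_n(R)/n^a\ge\gamma_R-8R\,\mu(R-\eta<|y|\le R)^a .$$
Let $\eta\downarrow0$ through rational values. For the last assertion, use $l_n\ge I_n(R)$ and let $R\to\infty$.

### *Proof of Lemma 8*

Choose $r_n$ with $P(|X|>r_n)=1/n$, and put
$$Y_i=X_i\mathbf 1\{|X_i|\le r_n\},\qquad Z_n=L(0,Y_1,\dots,Y_n),\qquad\Sigma_n=\sum_{i\le n}|X_i|\mathbf 1\{|X_i|>r_n\}.$$
Since $l_n=L(X_1,X_1,X_2,\dots,X_n)$, Lemma 1(iii) gives
$$|l_n-Z_n|\le D(|X_1|+\Sigma_n).$$
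The geometric growth of $\mathcal N$ implies that, for every random variable $Y\ge0$,
$$\sum_{n\in\mathcal N}nP(Y>n^a)\le C\,EY^{1/a}.\tag{13}$$

If $\Sigma_n>\varepsilon n^a$, then $(1+M_i)|X_i|>\varepsilon n^a$ for some $i$, where $M_i$ counts the $j\ne i$ with $|X_j|>r_n$. The variable $M_i$ is independent of $X_i$, and $P(M_i=s)\le1/s!$. By (13),
$$\sum_{n\in\mathcal N}P(\Sigma_n>\varepsilon n^a)\le C\varepsilon^{-1/a}E|X|^{1/a}\sum_{s\ge0}\frac{(s+1)^{1/a}}{s!}<\infty .$$
Applying (13) to $|X_1|/\varepsilon$ as well, we obtain
$$\sum_{n\in\mathcal N}P(|l_n-Z_n|>\varepsilon n^a)<\infty\qquad\text{for every }\varepsilon>0.\tag{14}$$

We next use the Efron–Stein inequality [15, Theorem 3.1]. For a square integrable function $Z$ of independent variables, it gives $\operatorname{Var}Z\le\sum_iE(Z-Z^{(i)})^2$ whenever $Z^{(i)}$ does not depend on the $i$th variable.

Let $Z^{(i)}$ be the MST length with $Y_i$ deleted. Let $d_i\le|Y_i|$ be the distance from $Y_i$ to the nearest other member of the list $0,Y_1,\dots,Y_n$. Moving $Y_i$ onto that member shows that $|Z_n-Z^{(i)}|\le Dd_i$.

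The open balls with centres $Y_i$ and radii $d_i/2$ are disjoint. Hence $\sum_{Y_i\in A_k}d_i^q\le2^{(k+2)q}$. If $A_k$ contains $N_k\ge1$ non-zero points $Y_i$, Hölder's inequality gives
$$\sum_{Y_i\in A_k}d_i^2\le4^{k+2}N_k^{1-2/q}.$$
Put $P_0=1$ and $P_k=P(|X|>2^{k-1})$ for $k\ge1$. Then $EN_k\le nP_k$, and $N_k=0$ unless $nP_k\ge1$. By Jensen's inequality,
$$\frac{\operatorname{Var}Z_n}{n^{2a}}\le\frac Cn\sum_{k:\,nP_k\ge1}4^kP_k^{1-2/q}.$$
Summing first over $n\in\mathcal N$ gives
$$\sum_{n\in\mathcal N}\frac{\operatorname{Var}Z_n}{n^{2a}}\le C\sum_k(2^{k/a}P_k)^{2a}<\infty,\tag{15}$$
because $\sum_k2^{k/a}P_k<\infty$ and $2a\ge1$.

By (14), $Z_n/n^a\to\gamma$ in probability along $\mathcal N$. By (15), its mean has the same limit. Chebyshev's inequality, (14) and (15) complete the proof.

### *Proof of Lemma 9*

Take $n$ large. Write $\Lambda=\tilde l_n$, $H=\tilde h_n$ and $\tau=\varepsilon_n/\lambda_n=o(n^{-a})$. For $k=1,2$, let $\Lambda_k$ and $H_k$ be the values obtained when $X_1,\dots,X_k$ are all replaced by $x$. Clipping preserves the Lipschitz bound of Lemma 1(iii). Also $dH/d\Lambda=H/(q\Lambda)\le\tau$. Hence
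$$|\Lambda-\Lambda_k|\le D\sum_{i\le k}|X_i-x|,\qquad|H-H_k|\le D\tau\sum_{i\le k}|X_i-x|.\tag{16}$$

Let $W$ be a bounded Borel function supported in $B(0,r)$, and put $g_W(h)=\int W(u)f(x-hu)\,du$. We claim that, uniformly in the conditioning variables,
$$E\Big[\prod_{i\le k}H^{-q}W\Big(\frac{x-X_i}{H}\Big)\ \Big|\ X_{k+1},\dots,X_n\Big]=g_W(H_k)^k+O(\tau).\tag{17}$$

Put $y_i=x-X_i$ and $u_i=y_i/H$. The integrand vanishes unless every $|y_i|\le\delta:=r\varepsilon_n$. Where it does not vanish, (16) and the local Lipschitz continuity of $f$ give
$$f(x-y_i)=f(x-H_ku_i)+O(\tau).$$
In Lemma 4 we have $\theta=O(\tau)$, and $\Phi(\mathcal B)$ contains $B(0,r)^k$. Apply that lemma to $\prod|W(u_i)|$ for the error term. For the main term, apply it to the positive and negative parts of $\prod W(u_i)f(x-H_ku_i)$. This proves (17).

Now let $\kappa_i=H^{-q}K((x-X_i)/H)$, so that $\tilde f_n(x)=n^{-1}\sum\kappa_i$. By (17), $E|\kappa_1|=O(1)$. The function $g$ is bounded and Lipschitz near zero. When $\kappa_1\ne0$, (16) therefore gives
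$$g(H)=g(H_1)+O(\tau),\qquad\Lambda^{-1}=(1+O(\tau))\Lambda_1^{-1}.$$
Using (17) with $W=K$ and $W=K^2$, we obtain
$$E\kappa_1=Eg(H_1)+O(\tau),\qquad E\kappa_1\kappa_2=Eg(H_2)^2+O(\tau),$$
$$E\kappa_1g(H)=Eg(H_1)^2+O(\tau),\qquad n^{-1}E\kappa_1^2=(\sigma^2+o(1))E\Lambda_1^{-1}.$$

Since $E|X|<\infty$, (16) also gives
$$E|g(H_k)-g(H)|=O(\tau),\qquad E|\Lambda_1^{-1}-\Lambda^{-1}|=O(\lambda_n^{-2}).$$
Hence $EV_n=E\kappa_1-Eg(H)=O(\tau)$. By symmetry,
$$EV_n^2=\frac1nE\kappa_1^2+\Big(1-\frac1n\Big)E\kappa_1\kappa_2-2E\kappa_1g(H)+Eg(H)^2 .$$
The last three terms cancel up to $O(\tau+1/n)=o(n^{-a})$. The first equals $\sigma^2E\Lambda^{-1}+o(n^{-a})$. This proves the lemma.
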